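\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}
\title{ROP ranking: signal estimation\\ from the order of a quadratic random sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-one projections (ROP) of a signal are usually debiased by subtracting them in disjoint pairs, and the signs of these differences are known to support signal estimation. This paper asks what is gained by keeping the signs of \emph{all} differences, that is, the ranking of the $m$ projections. For Gaussian projections in dimension $n$ and every $m\ge 2n$, we show that the largest distance between two unit signals with the same ranking is $(n/m^2)^{(m-2n)/(m-n)}$, up to logarithmic factors. A ranking thus approximately identifies every signal from $(2+o(1))n$ projections, as many as exact intensities require, and its error eventually decays like $n/m^2$, whereas disjoint pairs cannot beat $n/m$. For signals of sparsity $k=n^\beta$, we prove a sharp threshold at $m=2k/\beta$ and find the exact error exponent above it. For a single signal, two convex programs attain the optimal error $n/m^2$.
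\end{abstract}

\section{Introduction}
\label{sec:intro}

Random projections remain informative after very coarse quantisation. One bit per projection suffices to estimate the direction of a signal, whether the projections are linear~\cite{JLBB} or quadratic~\cite{MR,CY}. Quadratic projections are of particular interest because an optical processing unit (OPU) delivers them as the pixel intensities of a speckle image~\cite{Saade}.

Delogne, Schellekens and Jacques~\cite{DSJ} showed that the squared correlation of a signal with a pattern can be read from such sketches. They group the pixels in disjoint pairs, subtract the two intensities of each pair as in~\cite{CCG}, and retain from the sketch of the pattern only the \emph{signs} of these differences. The pairing is arbitrary, however, and the same image contains $\binom m2$ differences. Their signs form the \emph{ranking} of the pixels, which is all that survives an unknown, strictly increasing camera response.

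In this work, we ask how finely this ranking separates signals. The $\binom m2$ signs are far from independent, since they come from only $m$ random vectors and carry at most $\log_2 m!$ bits. Our main contribution is a matching pair of upper and lower bounds on the largest distance between two signals with the same ranking (see Sec.~\ref{sec:results}). When $m\ge n\log n$, this distance is $n/m^2$ up to logarithms, as if the comparisons were independent. When $m=\alpha n$ with $\alpha>2$, it is $m^{-(\alpha-2)/(\alpha-1)+o(1)}$, which is polynomially larger than the error made on a typical signal. For sparse signals, two distinct sources of ambiguity compete, and together they give the exact exponent (see Sec.~\ref{sec:ambig}).

Several earlier works are close to this question. Mroueh and Rosasco~\cite{MR} estimate a complex signal from the signs of disjoint differences with error $O(\sqrt{n\log n/m})$. Chen and Yuan~\cite{CY} reach the near-optimal uniform error $O(\frac nm\log\frac mn)$ from thresholded intensities, and~\cite{MaxInd} studies recovery from the index of the largest intensity in each group of projections. For linear projections, Boufounos~\cite{Bouf} proposed order-consistent sparse reconstruction, and Nguyen, Goyal and Varshney~\cite{NGV} observed in simulations a mean squared error decaying like $m^{-4}$ for permutation-quantised frame expansions. Recently, Pan, Xia and Chan~\cite{PXC} localised a fixed direction from the ranking of perturbed linear projections, by excluding each point of a net with a pair whose order is reversed. Lemma~\ref{lem:reverse} below rests on the same idea, and we claim no priority for the fast localisation of one fixed signal. To our knowledge, the uniform rates and the thresholds obtained here are new.

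\section{Sketching with ranked rank-one projections}
\label{sec:model}

Let $A\in\bb R^{m\times n}$ have independent rows $a_i\sim\cl N(0,I_n)$. The ROP sketch of $x\in\bb R^n$ is $\cl A^{\rm v}(x)=((a_i^\top x)^2)_{i=1}^m$, and we call its indices \emph{pixels}. The debiased operator (DROP) of~\cite{CCG,DSJ} keeps $m/2$ disjoint differences of this sketch. We keep the signs of all of them:
\begin{equation}
\cl R(x):=\Big(\sign\big[(a_i^\top x)^2-(a_j^\top x)^2\big]\Big)_{1\le i<j\le m}.
\end{equation}
This ranking ignores the norm and the global sign of $x$. We therefore compare unit signals with
\[
\dist(x,x'):=\min_\pm\|x\pm x'\|\qquad\text{or}\qquad\sigma(x,x'):=\sqrt{1-\scp{x}{x'}^2},
\]
which satisfy $\sigma\le\dist\le\sqrt2\,\sigma$. Writing $\Sigma_k$ for the set of $k$-sparse vectors, the \emph{resolution} of the ranking is
\begin{equation}
\rho_k:=\sup\big\{\dist(x,x'):\ x,x'\in\Sigma_k\cap\bb S^{n-1},\ \cl R(x)=\cl R(x')\big\}\in[0,\sqrt2].
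\end{equation}

This quantity has two readings. If $A$ is known, then $\rho_k$ is, up to a constant, the smallest distortion with which $\scp ux^2$ can be estimated from $\cl R(x)$ for all unit patterns $u$ and all unit $x\in\Sigma_k$. Indeed, $\sup_u|\scp ux^2-\scp u{x'}^2|=\sigma(x,x')$. If $A$ is hidden, as in an OPU, one can still test whether two sketches have the same ranking, and $\rho_k$ is the largest change of signal that this test can miss.

We say that $x$ and $x'$ are \emph{compatible} if one permutation sorts both $|Ax|$ and $|Ax'|$ in non-decreasing order, moduli being taken componentwise. Signals with the same ranking are compatible. Throughout, $n\ge2$ and $c,C>0$ are absolute constants that may change from line to line.

\section{Signal estimation in the ranked domain}
\label{sec:results}

Our first result determines the resolution over the whole sphere. All proofs are given in App.~\ref{sec:proofs}.

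\begin{proposition}[Unstructured signals]
\label{prop:dense}
Let $m\ge2n$ and
\begin{equation}
r:=\Big(\frac n{m^2}\Big)^{\frac{m-2n}{m-n}}.
\end{equation}
With probability at least $1-C/\log m$,
\[
c\,r\,(\log m)^{-3}\ \le\ \rho_n\ \le\ C\,r\log m.
\]
\end{proposition}

The exponent in $r$ grows from $0$ at $m=2n$ to $1$ as $m/n\to\infty$. Exact intensities determine all real signals only if $m\ge2n-1$~\cite{BCE}. To first order, discarding everything but their order therefore costs no additional pixel. This is no longer so for sparse signals.

\begin{proposition}[Sparse signals]
\label{prop:sparse}
Fix $0<\beta<1$ and $\alpha>0$. Let $k=\lfloor n^\beta\rfloor$, $m=\lfloor\alpha k\rfloor$ and $n\to\infty$.
\begin{itemize}
\item[(i)] If $\alpha<2/\beta$, then with probability tending to one, two orthogonal $k$-sparse signals have the same ranking, so that $\rho_k=\sqrt2$.
\item[(ii)] If $\alpha>2/\beta$, then $\log(1/\rho_k)/\log m$ converges in probability to $\min(\gamma_1,\gamma_2)>0$, where
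\begin{equation}
\gamma_1:=\frac{\alpha-1-1/\beta}{\alpha-1},\qquad\gamma_2:=\frac{\alpha-2/\beta}{\alpha-2}.
\end{equation}
\end{itemize}
\end{proposition}

The threshold $2k/\beta\sim2k\log n/\log k$ exceeds by the factor $1/\beta$ the $2k$ exact intensities of real sparse phase retrieval~\cite{WX}. It is nevertheless linear in $k$, while any scheme with a bounded number of bits per pixel needs $\Omega(k\log\frac nk)$ pixels. For arbitrary dimensions, we have the following bound.

\begin{proposition}
\label{prop:upper}
Let $1\le k\le n$, $m\ge\max(2k,\log n)$ and $H:=k\log(mn^2/k^2)$. With probability at least $1-C/m$,
\[
\rho_k\le\frac Cm\big(e^{H/(m-k)}-1\big).
\]
In particular, $\rho_k\le CH/m^2$ as soon as $m\ge H$.
\end{proposition}

The last statement concerns one signal, fixed before $A$ is drawn.

\begin{proposition}[A single signal]
\label{prop:single}
Let $m>n$.
\begin{itemize}
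\item[(i)] Fix $x\in\bb S^{n-1}$. With probability at least $1-Ce^{-cn}$, every unit $x'$ compatible with $x$ satisfies $\dist(x,x')\le C^{m/(m-n)}\,n/m^2$.
\item[(ii)] If moreover $m\ge Cn$, one semidefinite program and one linear program compute from $A$ and $\cl R(x)$ a unit vector $\hat x$ with $\dist(x,\hat x)\le Cn/m^2$, with probability at least $1-Ce^{-cn}-C\frac{\log m}m$.
\item[(iii)] For every matrix $A$ and every estimator $\hat x\in\bb S^{n-1}$ based on $\cl R(x)$, we have $\dist(x,\hat x)\ge cn/m^2$ on at least three quarters of the sphere. With the signs of disjoint differences only, this bound becomes $cn/m$.
\end{itemize}
\end{proposition}

\section{Two sources of ambiguity}
\label{sec:ambig}

At $m=3n$, a fixed signal is determined to within $O(1/m)$, but the worst one only to within $m^{-1/2+o(1)}$. Counting the possible rankings, which is the usual route to lower bounds in quantised sensing~\cite{JLBB}, cannot detect this gap. Our lower bounds come instead from two families of exceptional signals.

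The first consists of \emph{clustered sketches}. There is a signal for which about $m-k$ projections lie very close to a lattice $\tau\bb Z$, while the others stay away from it. We move this signal, within its support, in a direction that leaves the latter projections unchanged. Each cluster then expands like a dilation, which preserves its internal order, and the signal can travel a distance of nearly $\tau$ before clusters meet. This gives Prop.~\ref{prop:dense} and the exponent $\gamma_1$.

The second consists of \emph{near collisions}. Among all pairs of disjoint supports, some carry vectors $v_1,v_2$ for which $A(v_1-v_2)$ is polynomially small. A small multiple of $v_1$ can then be exchanged for the same multiple of $v_2$. This gives the exponent $\gamma_2$ and the threshold $2/\beta$.

In both cases a few nearly tied pixels remain in the wrong order, and a small correction of the signal puts them right. The table below evaluates the resulting resolution, up to factors $m^{o(1)}$.
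\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & $m=3k$ & $m=5k$ & $m=10k$\\ \hline
$k=n$ & $m^{-1/2}$ & $m^{-3/4}$ & $m^{-8/9}$\\
$k=n^{3/4}$ & $m^{-1/3}$ & $m^{-2/3}$ & $m^{-23/27}$\\
$k=n^{1/2}$ & $\sqrt2$ & $m^{-1/3}$ & $m^{-3/4}$\\ \hline
\end{tabular}
\end{center}
Near collisions dominate whenever $\beta\le1/2$. For $\beta>1/2$, clustered sketches take over at $\alpha=2\beta/(2\beta-1)$.

\section{Conclusion and perspectives}

Taking the signs of all pixel differences, rather than of disjoint ones, improves the error from $n/m$ to $n/m^2$ on the same image. We have determined, up to logarithms, how the uniform error approaches this rate from the threshold $m=2n$, and we have found its exact exponent for polynomially sparse signals. These results assume real Gaussian projections and an exact ranking. They do not cover the complex projections, noise and finite bit depth of a physical OPU. Efficient decoding near the thresholds and the exact logarithmic factor in Prop.~\ref{prop:dense} also remain open.

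\appendix
\section{Proofs}
\label{sec:proofs}

We write $L:=\log m$. In the setting of Prop.~\ref{prop:sparse}, we put $\lambda:=1/\beta-1$, so that $n/k=m^{\lambda+o(1)}$ and
\begin{equation}
\label{eq:gammas}
1-\gamma_1=\frac{\lambda+1}{\alpha-1},\qquad1-\gamma_2=\frac{2\lambda}{\alpha-2}.
\end{equation}

\subsection{Upper bounds}

Let $\cl G$ be the event that all columns of $A$ have norm at most $3\sqrt m$. If $m\ge\log n$, Gaussian concentration gives $\bb P(\cl G^c)\le ne^{-2m}\le e^{-m}$. We discretise signals by random rounding, as in~\cite{KL}.

\begin{lemma}
\label{lem:round}
On $\cl G$, for every $x\in\Sigma_k$ and $\eta>0$, there is $y\in\frac\eta{\sqrt k}\bb Z^n$ with $\supp y\subset\supp x$, $\|x-y\|\le\eta$ and $\|A(x-y)\|\le3\eta\sqrt m$.
\end{lemma}
\begin{proof}
Round the non-zero entries of $x$ to neighbouring grid points, independently and without bias. Then $\|x-y\|\le\eta$ always holds, and $\bb E\|A(x-y)\|^2\le\frac{\eta^2}k\sum_{j\in\supp x}\|Ae_j\|^2\le9\eta^2m$.
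\end{proof}

By comparing volumes, for $j\le2k$ and $R\ge1$,
\begin{equation}
\label{eq:lattice}
\text{a ball of radius $R\sqrt k$ in $\bb R^j$ contains at most $C^kR^j$ integer points.}
\end{equation}
The next lemma treats distances larger than $1/m$.

\begin{lemma}
\label{lem:chain}
Let $y,y'$ have norms at most $2$ and span a parallelogram of area $\Delta>0$. With probability at least $1-(C/(m\Delta))^m$, there are no $u,u'\in\bb R^m$ such that one permutation sorts both $|u|$ and $|u'|$, $\|Ay-u\|_1\le3$ and $\|Ay'-u'\|_1\le3$.
\end{lemma}
\begin{proof}
Suppose that $u,u'$ exist, and let $q=\lfloor m|u|\rfloor$ and $q'=\lfloor m|u'|\rfloor$. One permutation sorts both $q$ and $q'$. With $\odot$ the componentwise product, we can write
\[
\lfloor mAy\rfloor=s\odot q+e,\qquad\lfloor mAy'\rfloor=s'\odot q'+e',
\]
where $s,s'\in\{\pm1\}^m$ and $e,e'\in\bb Z^m$ have $\ell_1$-norms at most $5m$. There are at most $C^m$ choices for $(s,s',e,e')$. Together with $(q,q')$, each choice confines $(Ay,Ay')$ to a cube of volume $m^{-2m}$, on which $\|Ay\|_1\ge\|q\|_1/m-6$ and $\|Ay'\|_1\ge\|q'\|_1/m-6$.

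The covariance of $(a_i^\top y,a_i^\top y')$ has determinant $\Delta^2$ and trace at most $8$. The density of this pair at $(t,t')$ is thus at most $(2\pi\Delta)^{-1}e^{-(t^2+t'^2)/16}\le C\Delta^{-1}e^{-|t|-|t'|}$. Summing over the permutation and over the sorted versions of $q,q'$, the probability that $u,u'$ exist is at most
\[
m!\,\Big(\frac C{m^2\Delta}\Big)^m\Big(\sum_{0\le q_1\le\dots\le q_m}e^{-\|q\|_1/m}\Big)^2.
\]
Expressed in the increments of $q$, the last sum equals $\prod_{j=1}^m(1-e^{-j/m})^{-1}\le(2m)^m/m!\le(2e)^m$. We conclude with $m!\le m^m$.
\end{proof}

Smaller distances are detected by nearly tied pixels. We say that $(i,j)$ is a \emph{reversed pair} for two unit vectors $(y,y')$ if
\[
|a_i^\top y|\ge1,\qquad|a_j^\top y|-|a_i^\top y|\ge m^{-2},\qquad|a_i^\top y'|-|a_j^\top y'|\ge m^{-2}.
\]

\begin{lemma}
\label{lem:reverse}
Fix a unit vector $y$ and $1\le t\le m/3$. For each fixed unit $y'$ with $\sigma(y,y')\ge3t/m^2$, a reversed pair exists with probability at least $1-Ce^{-ct}$. If $t\ge Cn$, this holds for all such $y'$ simultaneously, with the same probability bound.
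\end{lemma}
\begin{proof}
Changing the signs of the rows, write $a_i=z_iy+b_i$ with $z_i=|a_i^\top y|$. The $b_i$ are independent standard Gaussian vectors of $y^\perp$, independent of $z$.

Let $\kappa=t/m^2$ and take $\lfloor1/(3\kappa)\rfloor$ disjoint intervals of length $3\kappa$ in $[1,2]$. Call an interval good if its first and last thirds both contain some $z_i$. If the number of samples is Poisson with mean $m/2$, the intervals are good independently, each with probability at least $c(m\kappa)^2$. This Poisson number exceeds $m$ with probability at most $e^{-cm}$. By Chernoff's bound, with probability at least $1-Ce^{-ct}$ there are thus $N\ge ct$ disjoint pairs $(i,j)$, chosen from $z$ alone, with $z_i\ge1$ and $\kappa\le z_j-z_i\le3\kappa$.

Up to its sign, $y'=\sqrt{1-\sigma^2}\,y+\sigma h$ with $h\in y^\perp$ of unit norm and $\sigma\ge3\kappa$. If one of these pairs satisfies
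\begin{equation}
\label{eq:witness}
b_i^\top h\ge3\qquad\text{and}\qquad0\le b_j^\top h\le1,
\end{equation}
then $a_j^\top y'\ge0$ and $a_i^\top y'-a_j^\top y'\ge2\sigma-3\kappa\ge3\kappa$, so the pair is reversed. The $N$ events~\eqref{eq:witness} are independent and have a common absolute probability $p_0>0$, which proves the first claim.

As $h$ varies,~\eqref{eq:witness} describes intersections of three half-spaces in the variable $(b_i,b_j)$, a class of VC dimension $O(n)$. By the $\epsilon$-net theorem~\cite{BEHW}, $N\ge Cn$ independent samples meet every set of probability $p_0$ in such a class, except with probability $Ce^{-cN}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:upper}]
For $15/m\le\epsilon\le\sqrt2$, let $P(\epsilon)$ be the probability that $\cl G$ holds and that two compatible unit vectors $x,x'\in\Sigma_k$ satisfy $\epsilon\le\dist(x,x')\le2\epsilon$. Given such a pair, choose the sign of $x'$ so that $\|x-x'\|\le2\epsilon$, and round it to $(y,y')$ by Lemma~\ref{lem:round} with $\eta=1/m$. Then $\|y-y'\|\le3\epsilon$, both $\|A(x-y)\|_1$ and $\|A(x'-y')\|_1$ are at most $3$, and $y,y'$ span an area $\Delta\ge\sigma(x,x')-3/m\ge\epsilon/2$.

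Let $S,S'$ be sets of size $k$ containing the two supports, and let $\ell=|S\cap S'|$. For each $\ell$, there are at most $C^k(n/k)^{2k-\ell}$ choices of $(S,S')$. The pair $(y,y')$ is then determined by the restriction of $y$ to $S\cap S'$ and by $y-y'$. By~\eqref{eq:lattice}, these take at most $C^km^\ell(\epsilon m)^{2k-\ell}$ values. The product of the two counts is geometric in $\ell$, so it is largest at $\ell=k$ or $\ell=0$. Lemma~\ref{lem:chain} and a union bound give
\begin{equation}
\label{eq:union}
P(\epsilon)\le C^m\Big[\Big(\frac{nm}k\Big)^k(\epsilon m)^{k-m}+\Big(\frac nk\Big)^{2k}(\epsilon m)^{2k-m}\Big].
\end{equation}
Since $\epsilon m\le2m$, this is at most $C^me^H(\epsilon m)^{k-m}$. We sum over the scales $\epsilon=2^jC_1e^{H/(m-k)}/m$, $j\ge0$, with $C_1$ a large constant. As $m-k\ge m/2$, we obtain $\rho_k\le C_1e^{H/(m-k)}/m$ with probability at least $1-2e^{-m}$. This proves the proposition when $m\le3C_2H$, for any fixed constant $C_2$.

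Assume now that $m>3C_2H$. Set $t=C_2H$ and $\eta=m^{-3}/24$. The grid of Lemma~\ref{lem:round} contains at most $e^{CH}$ pairs of $k$-sparse vectors with norms in $[1/2,2]$. For $C_2$ large, Lemma~\ref{lem:reverse} shows that, with probability at least $1-Ce^{-H}\ge1-C/m$, each of these pairs whose normalisation has $\sigma\ge3t/m^2$ admits a reversed pair of pixels.

Let $x,x'\in\Sigma_k$ be unit vectors with $\sigma(x,x')\ge4t/m^2$. On $\cl G$, their roundings form such a pair. The two reversed gaps are at least $m^{-2}/2$ before normalisation, while rounding changes each projection by at most $m^{-2}/8$. Hence $x$ and $x'$ are not compatible, and $\rho_k\le CH/m^2\le\frac Cm(e^{H/(m-k)}-1)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Props.~\ref{prop:dense} and~\ref{prop:sparse}]
For $k=n$ we have $H=nL$. Using $e^s-1\le se^s$ in Prop.~\ref{prop:upper},
\[
\rho_n\le CL\frac n{m^2}\,m^{\frac n{m-n}}\le CL\frac n{m^2}\Big(\frac{m^2}n\Big)^{\frac n{m-n}}=CLr.
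\]
In Prop.~\ref{prop:sparse}(ii), fix $0<\gamma<\min(\gamma_1,\gamma_2)$. For all $\epsilon\ge m^{-\gamma}$, the bound~\eqref{eq:union} is at most
\[
m^{k[\lambda+1-(1-\gamma)(\alpha-1)+o(1)]}+m^{k[2\lambda-(1-\gamma)(\alpha-2)+o(1)]}.
\]
Both brackets have negative limits by~\eqref{eq:gammas}. Summing over $O(L)$ dyadic scales gives $\bb P(\rho_k>m^{-\gamma})\to0$.
\end{proof}

\subsection{A single signal}

If $v$ is uniform on $\bb S^{n-1}$ and $u$ is a fixed unit vector, then $\sigma(u,v)$ has a density proportional to $s^{n-2}(1-s^2)^{-1/2}$. Since the second factor is increasing,
\begin{equation}
\label{eq:cap}
\bb P(\sigma(u,v)\le s)\le s^{n-1}.
\end{equation}

\begin{proof}[Proof of Prop.~\ref{prop:single}]
(i) If $m\ge C_3n$ with $C_3$ large, apply Lemma~\ref{lem:reverse} with $y=x$ and $t=Cn$. Otherwise, repeat the derivation of~\eqref{eq:union} with $k=n$ and $y=x$. Only $y'$ has to be counted, and it takes at most $C^n(\epsilon m)^n$ values. The probability at scale $\epsilon$ is thus at most $C^m(\epsilon m)^{n-m}$. Summing over dyadic $\epsilon\ge C_1^{m/(m-n)}/m$, with $C_1$ large, and using $1/m\le C_3n/m^2$ proves the claim.

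(ii) We use the following theorem of Cand\`es and Li~\cite{CL}. Given $m_1\ge Cn$ Gaussian rows, with probability at least $1-Ce^{-cm_1}$, for all $b\in\bb R^{m_1}$, a minimiser $\hat X$ of $\sum_i|a_i^\top Xa_i-b_i|$ over $X\succeq0$ satisfies
\[
\|\hat X-xx^\top\|_F\le C\omega,\qquad\omega:=\frac1{m_1}\sum_i|b_i-(a_i^\top x)^2|.
\]
Take the first $m_1=\lfloor m/2\rfloor$ pixels. Draw $m_1$ independent $\chi^2_1$ variables and assign them to these pixels in the observed order, which defines $b$. Then $\omega$ is the $L^1$ distance between two independent empirical versions of the $\chi_1^2$ distribution function $\Phi$. Minkowski's inequality gives
\[
(\bb E\omega^2)^{1/2}\le\int\sqrt{2\Phi(1-\Phi)/m_1}\le C/\sqrt m.
\]
By Markov's inequality and eigenvector perturbation, a leading unit eigenvector $x_0$ of $\hat X$ satisfies $\|x_0-x\|\le1/(8\sqrt L)$ with probability at least $1-CL/m$, after a choice of the sign of $x$.

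The remaining rows are independent of $x_0$. With probability at least $1-2/m$, they all satisfy $|a_i^\top(x_0-x)|\le1/4$. Let $J$ be the set of those with $|a_i^\top x_0|\ge1/2$, and let $s_i=\sign(a_i^\top x_0)$. Then $s_ia_i^\top x=|a_i^\top x|$ on $J$, and $J$ contains every remaining pixel with $|a_i^\top x|\ge1$.

By linear programming, find $v$ with $\scp v{x_0}=1$ such that the numbers $(s_ia_i^\top v)_{i\in J}$ are non-negative and weakly follow the observed order. The program is feasible, since $x/\scp x{x_0}$ solves it. For $\hat x=v/\|v\|$, the remaining pixels contain no reversed pair for $(x,\hat x)$. Lemma~\ref{lem:reverse}, applied to these pixels with $t=Cn$, gives $\dist(x,\hat x)\le Cn/m^2$.

(iii) This is the classical counting argument. The ranking is constant on each region cut out by the fewer than $m^2$ hyperplanes $(a_i\pm a_j)^\perp$ with $a_i\pm a_j\neq0$. There are at most $2(em^2/(n-1))^{n-1}$ regions~\cite{Cover}. By~\eqref{eq:cap}, the signals estimated to within $(n-1)/(8em^2)$ have measure at most $2\cdot8^{1-n}\le1/4$. Disjoint differences involve at most $m$ hyperplanes, which replaces $m^2$ by $m$.
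\end{proof}

Applying (iii) to an estimator that picks one signal for each ranking, we see that, for every $A$,
\begin{equation}
\label{eq:count}
\rho_n\ge cn/m^2.
\end{equation}

\subsection{Lower bounds}

We plant an exceptional signal in the law of $A$, and return to the Gaussian law by a second moment computation, of the kind used in vector balancing~\cite{TMR}. All remaining claims are asymptotic or vacuous for bounded $m$, so we assume that $m$ is large.

\begin{lemma}
\label{lem:plant}
Let $v,v'$ be independent with law $\mu$, and independent of $A$. Let $W_v=W_v(A)\ge0$ satisfy $\bb E_AW_v=1$, and let $\bb P_v$ be the law of $A$ with density $W_v$. If $\bb EW_vW_{v'}\le1+\delta_1$ and an event $\cl E$ has $\bb P_v(\cl E)\ge1-\delta_2$ for all $v$, then $\bb P(\cl E)\ge1-4\delta_1-2\delta_2$.
\end{lemma}
\begin{proof}
Let $Z=\int W_v\,{\rm d}\mu(v)$. Chebyshev's inequality gives $\bb P(Z<1/2)\le4\delta_1$. Moreover, $\bb P(\cl E^c,Z\ge1/2)\le2\,\bb E[Z1_{\cl E^c}]\le2\delta_2$.
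\end{proof}

The next lemma corrects a few pixels by means of unused Gaussian directions, an idea reminiscent of~\cite{KR}.

\begin{lemma}
\label{lem:repair}
Fix $D\subset[m]$ with $|D|\le d/4$, and $f\in\bb R^D$ with $\|f\|_\infty\le\eta$. Let $G\in\bb R^{m\times d}$ be random, with its submatrix $G_D$ of rows in $D$ standard Gaussian and independent of the other rows. Outside an event of probability $e^{-d/32}+2/m$, if all rows of $G$ have norm at most $3\sqrt d$, there is $g\in\bb R^d$ with
\[
G_Dg=f,\qquad\|g\|\le2\eta,\qquad\|Gg\|_\infty\le12\eta\sqrt L.
\]
\end{lemma}
\begin{proof}
Take the solution $g$ of least norm. The least singular value of $G_D$ is at least $\sqrt d-\sqrt{|D|}-\sqrt d/4\ge\sqrt d/4$, except with probability $e^{-d/32}$~\cite[Sec.~5.3.1]{Versh}. This gives $\|g\|\le2\eta$. If $g\ne0$, its direction is uniform and independent of the other rows $G_i$. Each of them therefore satisfies $|G_ig|\le2\|G_i\|\|g\|\sqrt{L/d}$, except with probability $2/m^2$.
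\end{proof}

In both uses below, $d\ge m/(2L)$ and the rows of $G$ are projections of standard Gaussian vectors of dimension at most $d+1$. The condition on their norms then fails with probability $O(1/m)$. We now construct the clustered sketches.

\begin{lemma}
\label{lem:cluster}
Let $m/L\le k\le m/2$, $M:=m-k+2$, $\eta:=k/(mL)^2$ and $\eta L\le\tau\le L^{-1/2}$. Let $\mu$ be a law on unit vectors with exactly $k$ non-zero entries. Assume that, for some $\Gamma>0$ and $0<\nu\le M$, two independent samples satisfy $\bb P(\sigma(v,v')\le s)\le\Gamma s^\nu$ for all $s\le\tau\sqrt L$, and that
\begin{equation}
\label{eq:cond}
2^k\,\Gamma\,(3\tau\sqrt L)^\nu(\tau/\eta)^{M-\nu}\le L^{-2}.
\end{equation}
Then $\rho_k\ge c\tau/\sqrt L$ with probability at least $1-C/L$.
\end{lemma}
\begin{proof}
Let $F=\{1,\dots,k-2\}$, and define
\[
T_i=\tau\bb Z+[\tfrac\tau4,\tfrac{3\tau}4]\quad(i\in F),\qquad T_i=\tau\bb Z+[-\tfrac\eta2,\tfrac\eta2]\quad(i\notin F).
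\]
We apply Lemma~\ref{lem:plant} with $W_v=\prod_i\pi_i^{-1}1\{a_i^\top v\in T_i\}$, where $\pi_i$ is the standard Gaussian measure of $T_i$.

\medskip
First, we bound the second moment. Reduce a Gaussian variable of variance $\sigma^2$ and arbitrary mean modulo $\tau$. By its Fourier series, its density with respect to the uniform law differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2/\tau^2}$. This is always at most $\tau/\sigma$, and it is $O(m^{-2})$ if $\sigma\ge\tau\sqrt L$. In particular, up to factors $1+O(m^{-2})$, $\pi_i$ equals $1/2$ on $F$ and $\eta/\tau$ elsewhere.

Given $a_i^\top v$, the variable $a_i^\top v'$ is Gaussian with standard deviation $\sigma=\sigma(v,v')$. Hence $\bb E_AW_vW_{v'}\le1+C/m$ if $\sigma\ge\tau\sqrt L$, and in all cases
\[
\bb E_AW_vW_{v'}\le C2^k\min\Big(\frac\tau\eta,1+\frac\tau\sigma\Big)^M\le C2^k\Big(\frac\tau\eta\Big)^{M-\nu}\Big(1+\frac\tau{\max(\sigma,\eta)}\Big)^\nu.
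\]
Split the event $\sigma<\tau\sqrt L$ into $O(L)$ ranges $s/2<\max(\sigma,\eta)\le s$ with $s\le\tau\sqrt L$. Each range has probability at most $\Gamma s^\nu$, and $s(1+2\tau/s)\le3\tau\sqrt L$. By~\eqref{eq:cond}, each contributes at most $CL^{-2}$, so $\bb EW_vW_{v'}\le1+C/L$.

\medskip
Second, we build two signals under $\bb P_v$. The entries of $z=Av$ are independent, with $z_i\in T_i$. Let $V$ be the space of vectors supported in $\supp v$ and orthogonal to $v$. It has dimension $k-1$, and the restriction of $A$ to $V$ is standard Gaussian and independent of $z$.

From the restricted rows in $F$, choose a unit vector $h\in V$ orthogonal to all of them, and put $w=Ah$. Then $w$ vanishes on $F$. Given $z$ and the rows in $F$, its other entries are independent standard Gaussians. Let $G$ be the restriction of $A$ to $V\cap h^\perp$, a space of dimension $d=k-2$. Given $z$, $w$ and the rows in $F$, the rows of $G$ outside $F$ are still independent standard Gaussians.

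Set $\epsilon=\tau/(40\sqrt L)$. With probability at least $1-2/m$, we have $\|w\|_\infty\le2\sqrt L$, and thus $2\epsilon\|w\|_\infty\le\tau/10$. Let $\bar z_i=z_i$ on $F$, and let $\bar z_i$ be the point of $\tau\bb Z$ closest to $z_i$ elsewhere. For $i\notin F$ and $t\in\{\epsilon,2\epsilon\}$,
\begin{equation}
\label{eq:dilate}
|\bar z_i+tw_i|=|\bar z_i|+t\tilde w_i,
\end{equation}
where $\tilde w_i=\sign(\bar z_i)w_i$ if $\bar z_i\ne0$, and $\tilde w_i=|w_i|$ otherwise.

Two pixels outside $F$ are in the same \emph{cluster} if $|\bar z_i|=|\bar z_j|$. Let $D$ be the set of $i\notin F$ whose cluster contains some $j\ne i$ with $\epsilon|\tilde w_i-\tilde w_j|\le30\eta\sqrt L$. Two given pixels share a cluster with probability at most $C\tau$. Given $z$, the $\tilde w_i$ are independent with densities at most $1$. Therefore
\[
\bb E_v|D|\le Cm^2\tau\eta\sqrt L/\epsilon\le Ck/L,
\]
and $|D|\le d/4$ with probability at least $1-C/L$. Lemma~\ref{lem:repair}, applied conditionally with $f=(\bar z-z)_D$, then provides $g\in V\cap h^\perp$, except with probability $O(1/m)$. The $k$-sparse signals $x^t=v+g+th$ satisfy
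\[
Ax^t=\bar z+tw+e,\qquad e_D=0,\qquad\|e\|_\infty\le13\eta\sqrt L\le\tau/100,
\]
where $e=z-\bar z+Ag$ does not depend on $t$.

\medskip
Finally, we check that $\cl R(x^\epsilon)=\cl R(x^{2\epsilon})$. The projections in $F$ do not depend on $t$, and they lie at distance more than $\tau/5$ from $\tau\bb Z$. Every other projection lies within $\tau/8$ of $\bar z_i$. Only two pixels of the same cluster could thus change order. If both are in $D$, the difference of their moduli is exactly $t(\tilde w_i-\tilde w_j)$ by~\eqref{eq:dilate}. Otherwise, it is within $26\eta\sqrt L$ of this number, whose modulus exceeds $30\eta\sqrt L$. In both cases its sign is the same for the two values of $t$.

Since $h\perp v+g$ and $1\le\|v+g\|\le2$, the normalised signals are at distance at least $c\epsilon$. Hence $\bb P_v(\rho_k\ge c\epsilon)\ge1-C/L$, and Lemma~\ref{lem:plant} concludes the proof.
\end{proof}

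\begin{proof}[Proof of the lower bound in Prop.~\ref{prop:dense}]
If $n<m/L$, then $r\le e^4n/m^2$ and~\eqref{eq:count} suffices. Otherwise, take $k=n$ and $\mu$ uniform on the sphere. By~\eqref{eq:cap}, we may use $\Gamma=1$ and $\nu=n-1$. With $\eta=n/(mL)^2$, set
\[
\theta=\frac{m-2n+3}{m-n+2},\qquad\tau=\frac{\eta^\theta}{12\sqrt L}.
\]
Since $(1-\theta)(M-\nu)=\theta\nu$, the left-hand side of~\eqref{eq:cond} is at most $2^n4^{1-n}\le L^{-2}$. Moreover, $\theta\le1$ and $\theta=\frac{m-2n}{m-n}+O(1/m)$, so $\tau\ge crL^{-5/2}$. If $\tau\ge\eta L$, Lemma~\ref{lem:cluster} gives $\rho_n\ge crL^{-3}$ with the required probability. If $\tau<\eta L$, then $r\le CL^{3/2}n/m^2$ and~\eqref{eq:count} suffices again.
\end{proof}

For sparse signals we use the following \emph{block law}. Take $K$ disjoint blocks of $b$ coordinates. Independently in each block, choose one coordinate uniformly and give it a value uniform in $[-2,-1]\cup[1,2]$. Call $\xi$ the resulting vector, and let $v=\xi/\|\xi\|$.

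\begin{lemma}
\label{lem:block}
Let $v,v'$ be independent samples of the block law, with $K\ge4$.
\begin{itemize}
\item[(i)] For $0<s\le\delta\le1/4$ and $\nu=(1-4\delta^2)K-1$, we have $\bb P(\sigma(v,v')\le s)\le C^K(s/b)^\nu$.
\item[(ii)] For each fixed $B>0$, $\bb E\exp(BK\scp v{v'}^2)\to1$ as $b\to\infty$, uniformly in $K$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Condition on $v$. If $\sigma(v,v')\le s$, then $\xi'$ lies within $2s\sqrt K$ of the line $\bb Rv$. Each block in which the two chosen coordinates differ adds at least $1$ to the squared distance. The coordinates thus agree on a set of $K'\ge(1-4\delta^2)K$ blocks. There are at most $2^K$ such sets, and agreement on a given one has probability $b^{-K'}$. The corresponding $K'$ values of $\xi'$ have a joint density at most $1$. They must lie in a cylinder of length $4\sqrt K$ and radius $2s\sqrt K$, whose volume is at most $C^Ks^{K'-1}$. Finally, $b^{-K'}s^{K'-1}\le(s/b)^\nu$.

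(ii) The product $Y=\scp\xi{\xi'}$ is a sum of $K$ independent symmetric variables $X$, with $|X|\le4$ and $\bb P(X\ne0)=1/b$. Hence
\[
\bb Ee^{tX}\le1+(\cosh4t-1)/b\le e^{\vartheta t^2/2}\qquad\text{for all }t,
\]
with $\vartheta=\vartheta(b)\to0$ as $b\to\infty$. To see this, bound the middle term by $e^{4|t|}$ for large $|t|$, and by $1+O(t^2/b)$ for bounded $t$. Since $K\scp v{v'}^2\le Y^2/K$, an independent $g\sim\cl N(0,1)$ gives
\[
\bb Ee^{BK\scp v{v'}^2}\le\bb Ee^{gY\sqrt{2B/K}}\le\bb Ee^{B\vartheta g^2}=(1-2B\vartheta)^{-1/2}\to1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Prop.~\ref{prop:sparse}]
We start with clustered sketches. Let $\alpha>2/\beta$ and $\gamma_1<\gamma<1$. We apply Lemma~\ref{lem:cluster} with $\tau=m^{-\gamma}$ and the block law with $K=k$ and $b=\lfloor n/k\rfloor$. For a fixed small $\delta$, Lemma~\ref{lem:block}(i) provides $\nu$ and $\Gamma=C^kb^{-\nu}$. Since $\eta=m^{-1+o(1)}$, the logarithm of the left-hand side of~\eqref{eq:cond}, divided by $kL$, tends to
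\[
-(1-4\delta^2)(\lambda+\gamma)+(1-\gamma)(\alpha-2+4\delta^2).
\]
At $\delta=0$ this equals $(\alpha-1)(\gamma_1-\gamma)<0$. Thus~\eqref{eq:cond} holds for small $\delta$ and large $n$, and $\rho_k\ge m^{-\gamma-o(1)}$ with probability tending to one.

\medskip
We turn to near collisions. Removing pixels can only increase $\rho_k$, so we may assume $\alpha>2$ in part (i) as well. Fix $0<t<2\lambda/(\alpha-2)$ and let $\zeta=m^{-t}$. In part (ii) we necessarily have $t<1$. In part (i) we can, and do, choose $t>1$.

Use the block law on the coordinates $2,\dots,n$, with $K=2(k-1)$ and $b=\lfloor(n-1)/K\rfloor$. Let $W_v$ be proportional to $\exp(-\|Av\|^2/(2\zeta^2))$. With $\sigma=\sigma(v,v')$, a Gaussian integral gives
\[
\bb E_AW_vW_{v'}=\Big(1-\frac{\scp v{v'}^2}{(1+\zeta^2)^2}\Big)^{-m/2}\le\min\Big(\frac1\sigma,\frac2\zeta\Big)^m.
\]
For $\sigma>\delta$, this is at most $\exp(m\scp v{v'}^2/(2\delta^2))$, whose mean is $1+o(1)$ by Lemma~\ref{lem:block}(ii). For $\sigma\le\delta$, split $\max(\sigma,\zeta)$ into $O(L)$ dyadic ranges. By Lemma~\ref{lem:block}(i) and $\nu<m$, their total contribution is at most
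\[
C^mb^{-\nu}\zeta^{\nu-m}=m^{k[-2(1-4\delta^2)\lambda+t(\alpha-2+8\delta^2)+o(1)]},
\]
which tends to zero if $\delta$ is small. Hence $\bb EW_vW_{v'}\le1+o(1)$, and by Lemma~\ref{lem:plant} it is enough to work under $\bb P_v$.

Under this law, $Av$ has independent centred Gaussian entries of variance at most $\zeta^2$. The restriction of $A$ to $v^\perp$ is standard Gaussian and independent of $Av$. Write $v=v_1-v_2$, with $v_1$ supported in the first $k-1$ blocks and $v_2$ in the others, so that $\|v_1\|^2,\|v_2\|^2\in[\frac15,\frac45]$. With $\epsilon=m^{t-1}L^{-2}$, define
\[
(x,y)=(v_1,v_2)\ \text{ in part (i)},\qquad(x,y)=(e_1+\epsilon v_1,\ e_1+\epsilon v_2)\ \text{ in part (ii)}.
\]
With probability at least $1-2/m$ we have $\|Av\|_\infty\le2\zeta\sqrt L$, and then $\|A(x-y)\|_\infty\le\eta:=1/(mL)$ in both cases.

Let $D$ be the set of pixels $i$ such that $\big||a_i^\top x|-|a_j^\top x|\big|\le30\eta\sqrt L$ for some $j\ne i$. The entries of $Ax$ are independent Gaussians. Their variance is at least the squared norm of the projection of $x$ on $v^\perp$, and thus at least $4/25$. Hence $\bb E_v|D|\le Cm^2\eta\sqrt L=o(k)$.

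Let $G$ be the restriction of $A$ to the vectors supported in $\supp v_2$ and orthogonal to $v_2$. This space has dimension $k-2$ and is orthogonal to $e_1$, $v_1$ and $v_2$, so $G$ is standard Gaussian and independent of $(Ax,Ay)$. With probability $1-o(1)$, Lemma~\ref{lem:repair} provides $g$ in this space such that $x'=y+g$ satisfies
\[
(Ax')_D=(Ax)_D,\qquad\|Ax'-Ax\|_\infty\le13\eta\sqrt L.
\]
Pairs inside $D$ keep their values, and every other pair has a gap larger than $30\eta\sqrt L$. Therefore $\cl R(x')=\cl R(x)$, and both signals are $k$-sparse.

In part (i), the supports of $x$ and $x'$ are disjoint, so $\rho_k=\sqrt2$. In part (ii), $x'$ is orthogonal to $v_1$, while $x/\|x\|$ has a component of size at least $c\epsilon$ along $v_1$. This gives $\rho_k\ge m^{t-1-o(1)}$. By~\eqref{eq:gammas}, $1-t$ can be taken arbitrarily close to $\gamma_2$. Together with the first construction and the upper bound, this completes the proof.
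\end{proof}

\end{document}
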